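\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title[MLE for stable law on the whole parameter space]
{Asymptotics of maximum likelihood estimation for stable law on the whole parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotics of the maximum likelihood estimator of the four stable parameters at every stable law, the Gaussian and the totally skewed ones included. No compactness is assumed. The only constraint is $\alpha\ge a_n$ with $a_n\to0$, and the estimator is consistent everywhere if and only if $(na_n-1)\log n\to\infty$. When the true law is on the boundary, so is the estimator with probability tending to one, and its remaining coordinates are asymptotically normal. We find the exact asymptotic probability that it leaves the boundary. For a Gaussian sample this is $2/\log n$. For a totally skewed sample it takes three different forms, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Under local alternatives the rescaled distance of the estimator from the boundary has a Poisson limit.
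\end{abstract}
\maketitle

\section{Introduction}
Stable laws are the possible limits of normalized sums of i.i.d.\ random variables, and they are a standard model for skewed and heavy tailed data. They have a location $\mu$, a scale $\sigma$, an index $\alpha\in(0,2]$ and a skewness $\beta\in[-1,1]$; see \cite{ST,Z}. Several of the most useful members lie on the boundary of this parameter space. These are the Gaussian laws ($\alpha=2$) and the totally skewed laws ($\beta=\pm1$), among them the L\'evy law and the other one-sided laws. We work with the continuous parameterization of \cite{N}, called $(M_0)$ in \cite{M19}.

The theory of the maximum likelihood estimator (MLE) begins with DuMouchel \cite{D73}. He noticed that the likelihood is unbounded as $\alpha\to0$. Under a fixed constraint $\alpha\ge a>0$ he proved consistency and asymptotic normality, apart from exceptional values of $(\alpha,\beta)$. Matsui \cite[Theorem 3.1]{M19} covered the whole interior, including $\alpha=1$, for the MLE restricted to a compact subset of the interior which contains the true value. He left the boundary as a problem for further study. Later work such as \cite{MS} builds on this interior theory.

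Less is known on the boundary. The Fisher information diverges there \cite{D73,NS,M05}, so the classical boundary theory of Chernoff \cite{C} does not apply. The score at $\alpha=2$ was studied in \cite{TMK}. DuMouchel \cite{D83} found that the estimate of $\alpha$ is non-regular under normality, where it equals $2$ with probability tending to one. We believe that the guess of an order $1/\log n$ for the complementary probability also goes back to that paper. We know of no proof of this rate, and of no limit theory for the four-parameter MLE at $\beta=\pm1$.

In this paper we treat every true parameter, and we maximize over all $(\mu,\sigma,\beta)$ and all $\alpha\ge a_n$, where $a_n\to0$. We give the necessary and sufficient condition on $a_n$ for consistency; $a_n=2/n$ satisfies it and $a_n=1/(n-1)$ does not. We prove asymptotic normality of the coordinates that are free at the true law. On the boundary we show that $P(\hat\alpha_n<2)\sim2/\log n$ if $\alpha_0=2$, and that for $\beta_0=\pm1$
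\[
P(\hat\beta_n\ne\beta_0)\sim
\begin{cases}
\Gamma(1+1/\alpha_0)\{(1-\alpha_0)/\log n\}^{1/\alpha_0},&\alpha_0<1,\\
1/(\log n\,\log\log n),&\alpha_0=1,\\
(\alpha_0-1)/\log n,&1<\alpha_0<2.
\end{cases}
\]
We also obtain the limit law of the MLE given these rare events, and its limit law under local alternatives.

The closest earlier result of this kind is due to Battey, McCullagh and Xiang \cite{BMX}. They study the weight of a mixture of two completely specified laws with a common support. They find logarithmic boundary probabilities and a conditional limit law, both produced by one large value of a score in the Cauchy domain of attraction (see also \cite{B}). The same mechanism operates here. The stable likelihood, however, is neither explicit nor concave, it has nuisance parameters, and for $\alpha<1$ the support moves with them. Our approach is to localize the MLE first at a polynomial rate. All errors caused by these features are then polynomially small, while the main terms are logarithmic.

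Section \ref{sec:pre} gives the bounds on densities and scores. The main theorem is stated and proved in Section \ref{sec:main}. Local alternatives are treated in Section \ref{sec:local}, and Section \ref{sec:disc} is a short discussion. The proofs of the analytic lemmas are in the Appendix.

\section{Preliminary results}\label{sec:pre}
Let $\theta=(\mu,\sigma,\alpha,\beta)\in\Theta_M=\R\times(0,\infty)\times(0,2]\times[-1,1]$. The density $f(x;\theta)$ has the characteristic function given by $\varphi(-t;\theta)=\overline{\varphi(t;\theta)}$ and
\begin{equation}\label{chf}
\varphi(t;\theta)=\exp\{i\mu t-(\sigma t)^\alpha+i\beta\omega_\alpha(\sigma t)\},\qquad t>0,
\end{equation}
where
\begin{equation}\label{omega}
\omega_\alpha(t)=\tan\frac{\pi\alpha}2\,(t^\alpha-t)=(\alpha-1)\tan\frac{\pi\alpha}2\;t\log t\int_0^1t^{u(\alpha-1)}du .
\end{equation}
The last form is smooth in $\alpha$ and gives $\omega_1(t)=-(2/\pi)t\log t$. At $\alpha=2$ the law is $N(\mu,2\sigma^2)$ for every $\beta$.

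We use the following classical facts for $(\mu,\sigma)=(0,1)$; see \cite[Ch.~1]{ST} and \cite[Ch.~2]{Z}. For $\alpha<2$ the L\'evy measure has density
\begin{equation}\label{levy}
A(1+\beta\sign x)|x|^{-1-\alpha},\qquad A=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2),
\end{equation}
and $f$ is asymptotic to \eqref{levy} in each tail where \eqref{levy} is not zero. If $|\beta|<1$, then $f>0$ on $\R$. If $\beta=1$, then $f>0$ exactly on $(x_-,\infty)$, where $x_-=-\tan(\pi\alpha/2)$ for $\alpha<1$ and $x_-=-\infty$ otherwise. Moreover, for $\beta=1$ and $\operatorname{Re}z\ge0$,
\begin{equation}\label{laplace}
\E e^{-zX}=e^{\kappa(z)},\qquad \kappa(z)=\frac{z\sin(\pi\alpha/2)-z^\alpha}{\cos(\pi\alpha/2)},
\end{equation}
with $\kappa(z)=(2/\pi)z\log z$ at $\alpha=1$.

According to the true value $\theta_0$, we distinguish an interior, a skewed and a Gaussian case. In each we define the free coordinates $\eta$ and a boundary coordinate $\eps\ge0$:
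\[
\begin{array}{llll}
\text{(I)}&\alpha_0<2,\ |\beta_0|<1:&\eta=\theta,&\eps=0;\\
\text{(S)}&\alpha_0<2,\ \beta_0=\pm1:&\eta=(\mu,\sigma,\alpha),&\eps=|\beta-\beta_0|;\\
\text{(G)}&\alpha_0=2:&\eta=(\mu,\sigma),&\eps=2-\alpha.
\end{array}
\]
Put $\rho(\theta)=\max\{\|\eta-\eta_0\|,\eps\}$, which vanishes exactly when $\theta$ and $\theta_0$ give the same law. We write $f(x;\eta)$ for the density with $\eps=0$, and $f_0$ and $F_0$ for the true density and distribution function.

By equivariance, in all lemmas and proofs we take $(\mu_0,\sigma_0)=(0,1)$, and $\beta_0=1$ in cases (S) and (G). The letters $c,C$ denote constants which may change from line to line, and $\nu$ is a multi-index. Derivatives on the boundary are one-sided.

\subsection{Behavior of the density and its derivatives}
The three lemmas below are proved in the Appendix. The first holds up to the boundary and across $\alpha=1$.

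\begin{lemma}\label{lem:smooth}
The function $f$ is $C^\infty$ on $\R\times\Theta_M$. If $K\subset\Theta_M$ is compact and $0<b<\min_K\alpha$, then for every $\nu$
\[
\sup_{\theta\in K}|\partial_\theta^\nu f(x;\theta)|\le C(1+|x|)^{-1-b},\qquad x\in\R .
\]
\end{lemma}

\begin{lemma}\label{lem:small}
For all $\theta$ we have $f(x;\theta)\le\Gamma(1+1/\alpha)/(\pi\sigma)$, with equality if $\beta=0$ and $x=\mu$. Let $\alpha\le1/3$, $\zeta=\mu-\sigma\beta\tan(\pi\alpha/2)$ and $y=|x-\zeta|>0$. Then
\[
f(x;\theta)\le\frac{2\alpha}{y}\min\{1,(\sigma/y)^\alpha\}.
\]
If $\beta=0$, $\sigma=1$, $1/2\le y^\alpha\le2$ and $\alpha$ is below an absolute constant, then $f(x;\theta)\ge\alpha/(8y)$.
\end{lemma}

In cases (S) and (G), let $\alpha=\alpha_0$ and $B=(1-\alpha)/\cos(\pi\alpha/2)$, with $B=2/\pi$ at $\alpha=1$. Then $\kappa''(s)=\alpha Bs^{\alpha-2}$ and $s\kappa'(s)-\kappa(s)=Bs^\alpha$. The point $x_s=-\kappa'(s)$ decreases to $x_-$ as $s\to\infty$. The first relation of the next lemma is classical \cite[Section 2.5]{Z}.

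\begin{lemma}\label{lem:light}
In cases (S) and (G), as $s\to\infty$,
\[
f_0(x_s)\sim\{2\pi\kappa''(s)\}^{-1/2}e^{-Bs^\alpha},\qquad F_0(x_s)\sim f_0(x_s)/s,
\]
and $\partial^\nu_{(\mu,\sigma,\alpha)}f(x_s;\theta_0)=O(s^{C})f_0(x_s)$ for every $\nu$, with $C=C(\nu)$.
\end{lemma}

\subsection{Behavior of score functions}
Let $\ell_\eta$ and $\ell_{\eta\eta}$ be the gradient and the Hessian of $\log f(x;\eta)$ at $\eta_0$, and let $J=\E[\ell_\eta\ell_\eta']$.

\begin{proposition}\label{prop:free}
In all three cases, for every $\nu$ and $\delta\in(0,1)$,
\begin{equation}\label{free}
|\partial_\eta^\nu f(x;\eta_0)|\le Cf_0(x)^{1-\delta},\qquad x\in\R .
\end{equation}
The matrix $J$ is finite and nonsingular, $\E\ell_\eta=0$ and $\E\ell_{\eta\eta}=-J$.
\end{proposition}

\begin{proof}
The bound is trivial on compact subsets of $\{f_0>0\}$. In a heavy tail it follows from \eqref{levy} and Lemma \ref{lem:smooth} with $b$ close to $\alpha_0$. In a light tail it follows from Lemma \ref{lem:light}, and from symmetry in case (G). In case (S) with $x<x_-$, $f(x;\eta)$ vanishes for $\eta$ near $\eta_0$, so both sides are zero. By continuity the same holds at $x_-$.

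Since $\int f_0^{1-\delta}<\infty$ for small $\delta$, the functions $\partial^\nu_\eta f/f_0$ have all moments. Differentiating $\int f=1$, as Lemma \ref{lem:smooth} allows, gives the two identities.

Suppose $a'\ell_\eta=0$ a.s., and complete $a$ by zeros to a vector in $\R^4$. By \eqref{free}, $a'\partial_\eta f\equiv0$, and so $a'\partial_\eta\log\varphi(t)=0$ for all $t>0$. The real part is $-t^{\alpha_0}(a_2\alpha_0+a_3\log t)$, so $a_2=a_3=0$. The imaginary part is then $a_1t+a_4\omega_{\alpha_0}(t)$. As $\omega_\alpha(1)=0$, and $\omega_\alpha(2)\neq0$ for $\alpha<2$, we get $a=0$.
\end{proof}

We turn to the score for $\eps$. In case (S) put $d=1$, $w_1=1$ and $h_1=-\partial_\beta f(\cdot\,;\theta_0)$. In case (G) put $d=2$, $w_1=(1-\beta)/2$, $w_2=(1+\beta)/2$ and
\[
h_1(x)=-\partial_\alpha f(x;0,1,2,-1),\qquad h_2(x)=-\partial_\alpha f(x;0,1,2,1)=h_1(-x).
\]
Since $\log\varphi$ is affine in $\beta$, in both cases $\partial_\eps f=h_w:=\sum_{j\le d}w_jh_j$ at $\eta=\eta_0$, $\eps=0$. In the rest of this section $\alpha=\alpha_0$. The next lemma is also proved in the Appendix.

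\begin{lemma}\label{lem:h}
We have $\int h_1=0$. For $x_0>x_-$ and $\delta\in(0,1)$, $|h_1|\le Cf_0^{1-\delta}$ on $[x_0,\infty)$. As $x\to-\infty$,
\[
h_1(x)\sim A|x|^{-1-\alpha}\quad(1\le\alpha<2),\qquad h_1(x)\sim2|x|^{-3}\quad(\alpha=2).
\]
If $\alpha<1$, then $h_1(x)=A\,\E(X-x)^{-1-\alpha}$ for $x\le x_-$, where $X\sim f_0$.
\end{lemma}

The boundary behavior is governed by the two slowly varying functions in Table \ref{tab}. We write $m_n=m(n)$ and $p_n=p(n)$.

\begin{table}[ht]
\caption{The functions $m$ and $p$}\label{tab}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}\hline
&$m(t)$&$p(t)$\\ \hline
$\alpha<1$&$\dfrac{\sin\pi\alpha}{2\pi\alpha}$&$\Gamma(1+1/\alpha)\Big(\dfrac{1-\alpha}{\log t}\Big)^{1/\alpha}$\\
$\alpha=1$&$\dfrac1{2\log\log t}$&$\dfrac1{\log t\,\log\log t}$\\
$1<\alpha<2$&$\dfrac{\Gamma(\alpha)|\sin\pi\alpha|}{2\pi\alpha^\alpha}\Big(\dfrac{\alpha-1}{\log t}\Big)^{\alpha-1}$&$\dfrac{\alpha-1}{\log t}$\\
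$\alpha=2$&$\dfrac1{4\log t}$&$\dfrac1{\log t}$\\[2mm] \hline
\end{tabular}
\end{table}

Let $Q=F_0^{-1}$ and $u_n=p_n^{2/3}/n$. Put $D_1=(-\infty,Q(u_n)]$ and, in case (G), $D_2=-D_1$. Let $D_0$ be the rest of $\R$. An observation outside $D_0$ is called \emph{extreme}. Define the rescaled scores $Y_j=h_j/(nm_nf_0)$.

\begin{proposition}\label{prop:score}
As $u\downarrow0$,
\begin{equation}\label{quant}
\int_{-\infty}^{Q(u)}h_1\sim m(1/u),\qquad \frac{h_1}{f_0}(Q(u))\sim\frac{m(1/u)\,p(1/u)}{u}.
\end{equation}
For $X\sim f_0$, $1\le j\le d$ and fixed $z>0$,
\begin{gather}
n\E[Y_j(X)\one_{D_0}(X)]\to-1,\qquad n\E[Y_j(X)^2\one_{D_0}(X)]=O(p_n^{4/3}),\label{mom}\\
nP(X\in D_j,\ Y_j(X)>z)\sim p_n/z.\label{jump}
\end{gather}
\end{proposition}

\begin{proof}
Write $Q(u)=x_s$ and $t=1/u$. By Lemma \ref{lem:light}, $Bs^\alpha\sim\log t$ and $f_0(x_s)\sim su$. So for \eqref{quant} we must show that $H:=\int_{-\infty}^{x_s}h_1\sim m(t)$ and $h_1(x_s)/(sH)\sim p(t)$.

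Let $\alpha\ge1$. Lemma \ref{lem:h} gives $H\sim(A/\alpha)|x_s|^{-\alpha}$, with $A$ replaced by $2$ at $\alpha=2$, and $h_1(x_s)/(sH)\sim\alpha/(s|x_s|)$. Here $|x_s|\sim\alpha Bs^{\alpha-1}/(\alpha-1)$ for $\alpha>1$ and $|x_s|\sim(2/\pi)\log s$ for $\alpha=1$. Substitution gives the last three rows of Table \ref{tab}.

Let $\alpha<1$ and $\gamma=\cos(\pi\alpha/2)$. Integrating \eqref{laplace} against $z^{r-1}e^{zx_-}$ gives
\[
\E(X-x_-)^{-r}=\gamma^{r/\alpha}\,\Gamma(1+r/\alpha)/\Gamma(1+r),\qquad r>0.
\]
By Lemma \ref{lem:h} and continuity of $h_1$,
\[
H\to\frac A\alpha\E(X-x_-)^{-\alpha}=\frac{\sin\pi\alpha}{2\pi\alpha},\qquad
\frac{h_1(x_s)}H\to\gamma^{1/\alpha}\Gamma(1+1/\alpha).
\]
Since $\gamma B=1-\alpha$, this gives the first row.

For the remaining claims we may take $j=1$. By Lemma \ref{lem:h}, $h_1^2/f_0$ is integrable on $[x_0,\infty)$. In case (G) the Cauchy--Schwarz inequality therefore gives
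\begin{equation}\label{cross}
\int_{D_2}|h_1|=O(u_n^{1/2}).
\end{equation}
As $\int h_1=0$, we get $\int_{D_0}h_1\sim-m_n$, which is the first part of \eqref{mom}. By \eqref{quant} and Karamata's theorem, $\int_{D_0}h_1^2/f_0=O(m_n^2p_n^2/u_n)$, which is the second part.

Finally, the function $m(1/u)p(1/u)/u$ is decreasing for small $u$. At $u=cp_n/n$, which is $o(u_n)$, it is asymptotic to $nm_n/c$. Hence, for any $\delta\in(0,1)$ and large $n$, the set $\{0<u\le u_n:Y_1(Q(u))>z\}$ contains $(0,(1-\delta)p_n/(zn)]$ and is contained in $(0,(1+\delta)p_n/(zn)]$. This proves \eqref{jump}.
\end{proof}

\section{Consistency and limit distribution of MLE}\label{sec:main}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $f_0$, and let $L_n(\theta)=\sum_k\log f(X_k;\theta)$. Given positive numbers $a_n\to0$, the MLE $\hat\theta_n$ is any measurable maximizer of $L_n$ over
\[
\Theta_n=\{\theta\in\Theta_M:\alpha\ge a_n\}.
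\]
It is defined arbitrarily if there is no maximizer. Its coordinates are $\hat\eta_n$ and $\hat\eps_n$. Consistency means $\rho(\hat\theta_n)\to0$, which is $\hat\theta_n\to\theta_0$ except that $\beta$ is ignored when $\alpha_0=2$. We can now state the main result.

\begin{theorem}\label{thm:main}
{\rm(i)} The MLE exists with probability tending to one and is consistent, for every $\theta_0\in\Theta_M$, if and only if
\begin{equation}\label{cut}
(na_n-1)\log n\to\infty .
\end{equation}
Under \eqref{cut} it is strongly consistent.

{\rm(ii)} Assume \eqref{cut}. For every $\theta_0\in\Theta_M$,
\[
\sqrt n\,(\hat\eta_n-\eta_0)=J^{-1}\frac1{\sqrt n}\sum_{k=1}^n\ell_\eta(X_k)+o_P(1)\stackrel d\to N(0,J^{-1}).
\]

{\rm(iii)} Assume \eqref{cut}, and take $m_n,p_n$ from Table \ref{tab} with $\alpha=\alpha_0$. Then
\[
P(\hat\beta_n\ne\beta_0)\sim p_n\quad\text{in case (S)},\qquad
P(\hat\alpha_n<2)\sim\frac2{\log n}\quad\text{in case (G)}.
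\]
In both cases, conditionally on $\hat\eps_n>0$, $nm_n\hat\eps_n$ converges in distribution to the uniform law on $(0,1)$.
\end{theorem}

In case (I), $J$ is the full Fisher information, and (ii) is the conclusion of \cite[Theorem 3.1]{M19} without the compact set. In cases (S) and (G), $J$ is the information of the submodel $\eps=0$. Thus, to first order, nothing is lost by not knowing that the law is totally skewed or Gaussian.

We prove (i), (iii) and (ii) in this order. Put $r_n=n^{-1/3}$ and $V_n=\{\theta\in\Theta_M:\rho(\theta)\le r_n\}$. For large $n$ this is a compact subset of $\Theta_n$. The next proposition allows the true value to move, as needed in Section \ref{sec:local}.

\begin{proposition}\label{prop:loc}
Assume \eqref{cut}, and let the sample have density $f_n=f(\cdot\,;\theta_n)$ with $\rho(\theta_n)=o(r_n)$. With probability $1-O(n^{-2})$, we have $L_n(\theta)<L_n(\theta_n)$ for all $\theta\in\Theta_n$ with $\rho(\theta)\ge r_n$. On this event the MLE exists and $\rho(\hat\theta_n)<r_n$.
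\end{proposition}

\begin{proof}
The last sentence follows from the one before, because $e^{L_n}$ is continuous on $V_n$. For a large constant $C_0$, the following hold with probability $1-O(n^{-2})$:
\begin{enumerate}
\item[(a)] $L_n(\theta_n)\ge-C_0n$;
\item[(b)] $\prod_{k\ne j}(2/|X_k-X_j|)\le e^{C_0n}$ for every $j$;
\item[(c)] at least half of the sample lies in $[-C_0,C_0]$.
\end{enumerate}
Indeed, $\int f_n|\log f_n|^4$ is bounded by Lemma \ref{lem:smooth}, so the fourth moment inequality gives (a). Since $\sup_{n,z}\E|X_1-z|^{-1/2}<\infty$, conditioning on $X_j$ and applying Markov's inequality to the square root of the product gives (b). Tightness and Hoeffding's inequality give (c).

If $X_j$ is an observation nearest to a point $z$, then $|X_k-z|\ge|X_k-X_j|/2$. So (b) implies
\begin{equation}\label{near}
\prod_{k\ne j}|X_k-z|^{-1}\le e^{C_0n}.
\end{equation}

\emph{Step 1: small $\alpha$.} Let $a_n\le\alpha\le a\le1/3$. By \eqref{cut}, $\alpha\ge1/(n-1)$ for large $n$, and so $\min\{1,(\sigma/y)^\alpha\}\le(\sigma/y)^{1/(n-1)}$. Apply the first bound of Lemma \ref{lem:small} to an observation nearest to $\zeta$, and the second bound to the others. The powers of $\sigma$ cancel. Using \eqref{near} and $\Gamma(1+1/\alpha)\le\alpha^{-1/\alpha}$, we obtain
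\[
\frac{L_n(\theta)}n\le C-\frac{n\alpha-1-\alpha}{n\alpha}\log\frac1\alpha ,
\]
with $C$ independent of $a$. If $\alpha\ge4/n$, the subtracted term is at least $\frac12\log(1/a)$. If $\alpha<4/n$, it is at least $\frac14(na_n-1-4/n)\log(n/4)$, which tends to infinity. Fix $a$ small. By (a), $L_n(\theta)<L_n(\theta_n)$ on this whole region for large $n$.

\emph{Step 2: reduction to a compact set.} Let $\alpha\ge a$ and $b=a/2$. Lemma \ref{lem:smooth} and scaling give
\[
f(x;\theta)\le C\sigma^{-1}(1+|x-\mu|/\sigma)^{-1-b}.
\]
Hence $L_n(\theta)\le Cn-n\log\sigma$. Bounding the factor nearest to $\mu$ by $C/\sigma$ and using \eqref{near} for the others, we also get $L_n(\theta)\le Cn+\{(n-1)b-1\}\log\sigma$. These two bounds and (a) exclude $\sigma\notin[1/R,R]$ for a large $R$. For the remaining $\sigma$ and $|\mu|>C_0$, (c) gives $L_n(\theta)\le Cn-\frac n2\log\{1+(|\mu|-C_0)/R\}$, which excludes large $|\mu|$. We are left with a fixed compact box $K$.

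\emph{Step 3: the compact set.} We first show that
\begin{equation}\label{ident}
\Delta(\theta):=\sup_t|\varphi(t;\theta)-\varphi(t;\theta_0)|\ge c\rho(\theta),\qquad\theta\in K.
\end{equation}
By compactness it suffices to consider small $\rho(\theta)$. Then the exponents in \eqref{chf} for $\theta$ and $\theta_0$ differ by $O(\Delta)$ at $t=1,2$. Their real parts determine $(\sigma,\alpha)$ smoothly, so $|\sigma-1|+|\alpha-\alpha_0|=O(\Delta)$. The imaginary parts then give $\mu t+(\beta-\beta_0)\omega_{\alpha_0}(t)=O(\Delta)$ at $t=1,2$. Thus $\mu=O(\Delta)$, and $\beta-\beta_0=O(\Delta)$ if $\alpha_0<2$. This proves \eqref{ident}.

We finish with the usual Hellinger bracketing argument (cf.\ \cite{WS}). By Lemma \ref{lem:smooth}, $\|f_n-f_0\|_1=o(r_n)$. For $\theta\in K$ with $\rho(\theta)\ge r_n$, \eqref{ident} therefore gives $\|f(\cdot\,;\theta)-f_n\|_1\ge cr_n$, and so $\int\{f(\cdot\,;\theta)f_n\}^{1/2}\le1-cr_n^2$. Cover these $\theta$ by $O(n^8)$ balls of radius $n^{-2}$ centered at such points. On the part of $K$ in the ball with center $\theta^*$, all densities are bounded by
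\[
\bar f(x)=f(x;\theta^*)+Cn^{-2}(1+|x|)^{-1-b},
\]
and $\int(\bar ff_n)^{1/2}\le1-cr_n^2+C/n$. By Markov's inequality, $\prod_k\bar f(X_k)/f_n(X_k)\ge1$ has probability at most $Ce^{-cn^{1/3}}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Sufficiency and strong consistency follow from Proposition \ref{prop:loc} and the Borel--Cantelli lemma.

Suppose \eqref{cut} fails. Then there is $M\ge1$ such that $a_n\le\alpha_n:=(1+M/\log n)/n$ along a subsequence, to which we restrict $n$. Take $\theta_0=(0,1,\alpha_0,0)$ with $64\alpha_0<e^{-M-1}$, and let $W=\{\theta:\sigma\ge1/2,\ \alpha_0/2\le\alpha\le2\alpha_0\}$. Since $2^{1/\alpha_n}$ grows exponentially, with probability tending to one $1/2\le|X_k-X_j|^{\alpha_n}\le2$ for all $k\ne j$.

Given $\theta\in W$, let $X_j$ be nearest to $\zeta$, and put $\Pi=\prod_{k\ne j}|X_k-X_j|^{-1}$. Lemma \ref{lem:small} gives $e^{L_n(\theta)}\le C(8\alpha_0)^{n-1}\Pi$. At $\theta^*=(X_j,1,\alpha_n,0)\in\Theta_n$, the same lemma and Stirling's formula give
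\[
e^{L_n(\theta^*)}\ge\pi^{-1}\Gamma(1+1/\alpha_n)(\alpha_n/8)^{n-1}\Pi=8^{-n}e^{-n(M+1+o(1))}\Pi .
\]
The second bound is the larger one for large $n$. So with probability tending to one there is no maximizer in the neighborhood $W$ of $\theta_0$.
\end{proof}

For the other two parts we expand the density on $V_n$. Put $g(x)=(1+|x|)^{-1-\alpha_0/2}$. In cases (S) and (G), Lemma \ref{lem:smooth} and the mean value theorem give $|h_j|\le Cg$ and
\begin{equation}\label{exp1}
f(x;\theta)=f(x;\eta)+\eps\{h_w(x)+O(r_n)g(x)\},
\end{equation}
uniformly in $x\in\R$ and $\theta\in V_n$. In all three cases, expand $\partial^\nu_\eta f$ around $\eta_0$ to a high fixed order. Bound the Taylor coefficients by \eqref{free} and the remainder by Lemma \ref{lem:smooth}. For any fixed $M\ge1$ and $\delta\in(0,1)$ this gives
\begin{equation}\label{exp2}
\partial_\eta^\nu f(x;\eta)=\partial_\eta^\nu f(x;\eta_0)+O\big(r_nf_0(x)^{1-\delta}+n^{-M-1}\big),
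\end{equation}
with the same uniformity. Taking $\delta=1/(12M)$, we see that if $f_0(x)\ge n^{-M}$, then
\begin{equation}\label{exp3}
f(x;\eta)=f_0(x)\{1+O(n^{-1/4})\},\qquad\partial_\eta^\nu f(x;\eta)=O(n^{1/12})f_0(x).
\end{equation}
Since $P(f_0(X_1)<n^{-M})\le n^{-M\delta}\int f_0^{1-\delta}$ for every $\delta\in(0,1)$, we can fix $M$ so that
\begin{equation}\label{floor}
P\big(\min_kf_0(X_k)\ge n^{-M}\big)=1-O(n^{-2}).
\end{equation}
In particular, on this event the whole sample lies in the support of $f(\cdot\,;\eta)$ for all $\theta\in V_n$.

In cases (S) and (G), put $v=nm_n\eps$ and
\[
R_n(\theta)=\sum_{k:\,X_k\in D_0}\log\frac{f(X_k;\theta)}{f(X_k;\eta)}.
\]

\begin{lemma}\label{lem:bulk}
On an event of probability $1-o(p_n)$, the following hold uniformly in $\theta\in V_n$, each $o(1)$ being bounded by a deterministic null sequence. First,
\begin{equation}\label{bulk}
R_n(\theta)\le-v\{1-o(1)\},\qquad R_n(\theta)=-v+o(1)\ \text{ for bounded }v .
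\end{equation}
Second, if $X_k\in D_j$ with $j\ge1$, then
\[
f(X_k;\theta)/f(X_k;\eta)=1+v\{w_jY_j(X_k)+o(1)\}.
\]
\end{lemma}

\begin{proof}
On the event in \eqref{floor}, \eqref{exp1} and \eqref{exp3} give $f(X_k;\theta)/f(X_k;\eta)=1+vy_k$, where
\[
y_k=\sum_jw_jY_j(X_k)+e_k,\qquad|e_k|\le\frac{Cn^{-1/4}}{nm_n}\,\frac{g(X_k)}{f_0(X_k)}.
\]
The bound on $e_k$ does not depend on $\theta$, and $\E[g(X_1)/f_0(X_1)]\le\int g<\infty$. So $\sup_\theta\sum_k|e_k|\le n^{-1/8}$ except with probability $O(n^{-1/8}/m_n)=o(p_n)$.

Apply Chebyshev's and Markov's inequalities with tolerance $p_n^{1/8}$, using \eqref{mom}. Except with probability $O(p_n^{13/12})$, for each $j$,
\[
\sum_{k:\,X_k\in D_0}Y_j(X_k)=-1+o(1),\qquad\sum_{k:\,X_k\in D_0}Y_j(X_k)^2=o(1).
\]
The same two relations then hold for the $y_k$. Now \eqref{bulk} follows from $\log(1+y)\le y$, and from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

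For the second claim it remains to bound, in case (G), the score belonging to the opposite tail. For $X_k\in D_j$, Lemma \ref{lem:h} with $\delta=1/(2M)$ gives $|Y_{3-j}(X_k)|\le Cn^{1/2}/(nm_n)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
The probability of two or more extreme observations is $O(n^2u_n^2)=o(p_n)$. If there is exactly one, say $X_k\in D_j$, put $Z_n=Y_j(X_k)$, which is positive for large $n$ by \eqref{quant}. Otherwise put $Z_n=0$ and $j=1$. Since $nu_n\to0$, \eqref{jump} gives
\begin{equation}\label{Z}
P(Z_n>z)\sim dp_n/z,\qquad z>0.
\end{equation}
By Proposition \ref{prop:loc} and Lemma \ref{lem:bulk}, outside an event of probability $o(p_n)$ we have $\hat\theta_n\in V_n$, \eqref{bulk}, and
\[
\Lambda_n(\theta):=\sum_k\log\frac{f(X_k;\theta)}{f(X_k;\eta)}=\log\big[1+v\{w_jZ_n+o(1)\}\big]+R_n(\theta)
\]
uniformly on $V_n$. Note that the MLE maximizes $\Lambda_n$ over $(v,w)$ when $\eta=\hat\eta_n$ is held fixed, and that $\Lambda_n=0$ at $v=0$. Fix a small $\delta>0$ and let $n$ be large.

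If $Z_n\le1-\delta$, then $\Lambda_n\le v\{-\delta+o(1)\}<0$ for all $v>0$. Hence $\hat\eps_n=0$.

If $Z_n\ge1+\delta$, take $w_j=1$ and a fixed $v>0$ so small that $\log\{1+v(1+\delta)\}>v$. Then $\Lambda_n>0$ for every $\eta$, and hence $\hat\eps_n>0$.

Letting $\delta\downarrow0$ and using \eqref{Z}, we see that the events $\{\hat\eps_n>0\}$ and $\{Z_n>1\}$ differ by an event of probability $o(p_n)$. Thus $P(\hat\eps_n>0)\sim dp_n$, as claimed.

Now let $1+\delta\le Z_n\le1/\delta$. The upper bound in \eqref{bulk} confines the maximizing $v$ to a bounded set. There $\Lambda_n=\log(1+vw_jZ_n)-v+o(1)$. The main term has the unique maximizer $w_j=1$, $v=1-1/Z_n$. By compactness, $nm_n\hat\eps_n=1-1/Z_n+o(1)$. By \eqref{Z}, given $Z_n>1$, the variable $1/Z_n$ is asymptotically uniform on $(0,1)$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
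With probability tending to one, $\hat\eps_n=0$, $\|\hat\eta_n-\eta_0\|<r_n$, and the event in \eqref{floor} occurs. Then $\hat\eta_n$ is an interior maximizer of $\sum_k\log f(X_k;\eta)$ on the ball $\|\eta-\eta_0\|\le r_n$. The third derivatives of $\log f(X_k;\eta)$ are polynomials of degree three in the ratios $\partial_\eta^\nu f/f$. By \eqref{exp3} they are $O(n^{1/4})$ on this ball. The likelihood equation therefore reads
\[
0=\frac1n\sum_k\ell_\eta(X_k)+\Big\{\frac1n\sum_k\ell_{\eta\eta}(X_k)+O(n^{1/4}r_n)\Big\}(\hat\eta_n-\eta_0).
\]
By Proposition \ref{prop:free}, the matrix in braces converges in probability to the nonsingular matrix $-J$. The central limit theorem gives the result.
\end{proof}

\section{MLE around the boundary}\label{sec:local}
We now let the true value approach the boundary at the scale $1/(nm_n)$ found in Theorem \ref{thm:main} (iii). The MLE then counts the extreme observations.

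\begin{theorem}\label{thm:poisson}
Assume \eqref{cut}, and let $\theta_0$ be in case (S) or (G). Let the sample be drawn from $\theta_n$ with $\eta=\eta_0$ and $\eps=\eps_n$, where $nm_n\eps_n\to\lambda\in[0,\infty)$. In case (G), let the skewness of $\theta_n$ be a fixed $\beta^\circ\in[-1,1]$. Then
\[
nm_n\hat\eps_n\stackrel d\to\mathrm{Poisson}(\lambda).
\]
In case (G), moreover, the two variables $nm_n\hat\eps_n(1\mp\hat\beta_n)/2$ converge jointly to independent Poisson variables with means $\lambda(1\mp\beta^\circ)/2$.
\end{theorem}

For example, if $\alpha_n=2-4\lambda(\log n)/n$, then $n(2-\hat\alpha_n)/(4\log n)$ is asymptotically Poisson with mean $\lambda$.

\begin{proof}
Let $w^\circ$ be the weights of $\theta_n$. By Lemma \ref{lem:smooth}, the true density is
\begin{equation}\label{fn}
f_n=f_0+\eps_nh_{w^\circ}+O(\eps_n^2)g .
\end{equation}
By \eqref{quant} and \eqref{cross}, $n\int_{D_j}f_n\to\lambda w^\circ_j$. So the numbers $N_j$ of observations in $D_j$, $1\le j\le d$, converge jointly to independent Poisson variables with these means. Put $v_j=vw_j$. It suffices to show that the MLE satisfies $\hat v_j=N_j+o_P(1)$. We may assume that the $N_j$ are bounded and, by Proposition \ref{prop:loc}, that $\hat\theta_n\in V_n$.

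\emph{Observations in $D_0$.} Compare both $f_n$ and $f_0$ with $(f_0+\eps_nh_{w^\circ})_+$. Using $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, \eqref{fn} and \eqref{mom}, we get
\[
\int_{D_0}(\sqrt{f_n}-\sqrt{f_0})^2\le C\eps_n^2+2\eps_n^2\int_{D_0}\frac{h_{w^\circ}^2}{f_0}=o(1/n).
\]
Both laws give $D_0$ probability $1-O(1/n)$, so their conditional laws on $D_0$ also have squared Hellinger distance $o(1/n)$. Given the indices of the extreme observations, the other $n-O(1)$ observations are therefore within $o(1)$ in total variation of an i.i.d.\ sample from $f_0$ conditioned on $D_0$. The estimates in \eqref{floor} and in the proof of \eqref{bulk} apply to such a sample. Hence \eqref{bulk} holds with probability tending to one.

\emph{Extreme observations.} We claim that, with probability tending to one, every observation $x\in D_j$ satisfies
\begin{equation}\label{out}
f_0(x)\le p_n^{1/3}\frac{h_j(x)}{nm_n},\qquad h_j(x)\ge n^{-1/4}.
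\end{equation}
By \eqref{fn} and \eqref{cross}, the expected number of observations in $D_j$ violating the first inequality is at most
\[
Cn\big(p_n^{-1/3}u_n+\eps_nu_n^{1/2}+\eps_n^2\big)\to0.
\]
By Lemma \ref{lem:h}, $h_j(x)\ge c(1+|x|)^{-3}$ on $D_j$ for large $n$. So the second inequality can fail only if $|x|>n^{1/13}$. The expected number of such observations in $D_j$ is at most $nu_n+Cn\eps_nn^{-\alpha_0/26}\to0$. This proves the claim.

By \eqref{exp2} with $M=2$, $f(x;\eta)\le2f_0(x)+Cn^{-2}$ for all $x$. At a point satisfying \eqref{out}, this is $o(h_j(x)/(nm_n))$. There we also have $r_ng(x)=o(h_j(x))$ and, in case (G),
\[
|h_{3-j}(x)|\le Cf_0(x)^{1/2}\le C(nm_n)^{-1/2}=o(h_j(x)).
\]
Hence \eqref{exp1} gives, uniformly on $V_n$,
\[
f(x;\theta)=\frac{h_j(x)}{nm_n}\{v_j+o(1)(1+v)\}.
\]

\emph{Maximization.} Up to a finite term which depends only on $\eta$ and the data,
\[
L_n(\theta)=\sum_{j\le d}\ \sum_{k:\,X_k\in D_j}\log\{v_j+o(1)(1+v)\}+R_n(\theta).
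\]
Fix $\eta=\hat\eta_n$ and compare with the point $v_j=N_j$, $j\le d$, where the right side is bounded below. By \eqref{bulk}, $\hat v$ is bounded, and then $\hat v_j$ is bounded away from zero whenever $N_j>0$. On such a set the right side equals $\sum_j(N_j\log v_j-v_j)+o(1)$, with $0\log0=0$. The main term has the unique maximizer $v_j=N_j$, and so $\hat v_j=N_j+o(1)$.
\end{proof}

\section{Discussion and future works}\label{sec:disc}
We compare the results with the boundary cases listed in \cite[Section 5]{M19}.
\begin{enumerate}
\item \emph{Case $\alpha$ close to $0$.} If $a_n<1/(n-1)$, the likelihood is unbounded, as one sees by taking $\beta=0$, $\mu=X_1$ and $\sigma\to0$. Step 1 of Proposition \ref{prop:loc} shows that these singularities disappear at $\alpha=1/(n-1)$. Condition \eqref{cut} says that removing them is not quite enough for consistency.
\item \emph{Case $\alpha$ close to $2$.} Each tail contributes $1/\log n$ to $P(\hat\alpha_n<2)$. The Poisson variance in Theorem \ref{thm:poisson} agrees with the known divergence $I_{\alpha\alpha}\sim\{4\eps\log(1/\eps)\}^{-1}$, $\eps=2-\alpha$, of the Fisher information \cite{NS,M05}. The limit law, however, is not normal.
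\item \emph{Case $\beta$ close to $\pm1$.} The three forms of $p_n$ reflect the three forms of the light tail. It ends at a finite point for $\alpha<1$, is doubly exponential for $\alpha=1$, and is of Weibull type for $\alpha>1$.
\end{enumerate}
Our statements concern a fixed $\theta_0$ and the local alternatives of Section \ref{sec:local}. They are not uniform in $\alpha_0$, and the boundary probabilities are given to first order only. Second order terms would be of practical interest because the rates are logarithmic. We also leave open the transition between the three forms of $p_n$ when $\alpha_0\to1$ with $n$.

\appendix
\section{Proofs of technical lemmas}

\subsection{Bounds for the density}
\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $\Phi(t)=\partial_\theta^\nu\varphi(t;\theta)$. All bounds below are uniform on $K$. By \eqref{chf} and \eqref{omega}, $\Phi$ is bounded, and $\Phi$ and its $t$-derivatives are $O(e^{-c|t|^b})$ for $|t|\ge1$. So $f$ is smooth and $2\pi\partial_\theta^\nu f(x;\theta)=\int e^{-itx}\Phi(t)dt$, which is bounded.

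Consider the class of functions on $[-1,1]$ of the form $c_0+c_1t+r(t)$, where $|r^{(j)}(t)|\le C|t|^{b-j}$ for $t\neq0$ and $j\le3$. Since $0<b<2$, this class is closed under sums, products and exponentiation. It contains $\log\varphi$ and all its $\theta$-derivatives. For $b<1$ this follows from the second form in \eqref{omega}, where all powers of $t$ have exponent at least $\min(1,\alpha)>b$. For $b\ge1$ it follows from the first form, since $\alpha$ is then bounded away from $1$ on $K$. So $\Phi$ belongs to the class, and $|\Phi'''(t)|\le C|t|^{b-3}$ for all $t\ne0$.

For large $|x|$ let $\tau=\pi/|x|$, and let $\Delta_\tau$ be the difference operator with step $\tau$. Then $\int e^{-itx}\Delta_\tau^3\Phi(t)dt=-8\int e^{-itx}\Phi(t)dt$. For $|t|\le4\tau$ we have $|\Delta_\tau^3\Phi(t)|\le C\tau^b$, because the linear part is annihilated. For $|t|>4\tau$ we have $|\Delta_\tau^3\Phi(t)|\le C\tau^3|t|^{b-3}$. Hence $\int|\Delta_\tau^3\Phi|\le C\tau^{1+b}$.
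\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
The first claim follows from $f\le(2\pi)^{-1}\int|\varphi|$. For the rest, by scaling and reflection, take $\sigma=1$ and $x-\zeta=y>0$. Write $1-i\beta\tan(\pi\alpha/2)=c_0e^{-i\vartheta}$, where $|\vartheta|\le\pi\alpha/2$ and $1\le c_0\le2$. Then
\[
f=\frac1\pi\operatorname{Re}\int_0^\infty\exp(-ity-c_0e^{-i\vartheta}t^\alpha)\,dt .
\]
The integrand is bounded by $e^{-|t|^\alpha/2}$ in the fourth quadrant, so we may rotate the contour to $t=-iu/y$. With $r=c_0(u/y)^\alpha$ and $\chi=\vartheta+\pi\alpha/2\in[0,\pi\alpha]$, this gives
\[
f=\frac1{\pi y}\int_0^\infty e^{-u}e^{-r\cos\chi}\sin(r\sin\chi)\,du\le\frac\alpha y\int_0^\infty e^{-u}re^{-r/2}du .
\]
The upper bound follows from $re^{-r/2}\le\min(1,r)$ and $\Gamma(1+\alpha)\le1$.

If $\beta=0$, then $c_0=1$ and $\chi=\pi\alpha/2$. By dominated convergence, as $\alpha\to0$, $yf/\alpha\to\frac12\xi e^{-\xi}$ uniformly in $\xi=y^{-\alpha}\in[1/2,2]$. This limit is at least $e^{-2}>1/8$.
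\end{proof}

\subsection{The light tail and the boundary score}
\begin{proof}[Proof of Lemma \ref{lem:light}]
For $\alpha<2$, $\beta=1$ and $s>0$, \eqref{levy} gives
\begin{equation}\label{re}
\begin{split}
\kappa(s)-\operatorname{Re}\kappa(s+it)&=2A\int_0^\infty(1-\cos ty)e^{-sy}y^{-1-\alpha}dy\\
&\ge c\min(t^2s^{\alpha-2},|t|^\alpha).
\end{split}
\end{equation}
For the inequality, restrict the integral to $y\le\min(1/s,1/|t|)$. The constant is a multiple of $A/(2-\alpha)$. For $\alpha=2$ the left side equals $t^2$. So the inequality holds locally uniformly in $\alpha\in(0,2]$. Fourier inversion of $e^{-sx}f$ gives
\[
f(x;\mu,\sigma,\alpha,1)=\frac1{2\pi}\int_\R\exp\{z(x-\mu)+\kappa(\sigma z)\}\,dt,\qquad z=s+it .
\]
At $\theta_0$ and $x=x_s$ the exponent is
\[
-Bs^\alpha+\{\kappa(s+it)-\kappa(s)-it\kappa'(s)\}.
\]
Substitute $t=u\kappa''(s)^{-1/2}$. Since $|\kappa'''(z)|\le Cs^{\alpha-3}$, the term in braces tends to $-u^2/2$ as $s\to\infty$. By \eqref{re}, its real part is at most $-c\min(u^2,|u|^\alpha)$ for $s\ge1$. Dominated convergence gives the formula for $f_0(x_s)$. The formula for $F_0$ follows from $F_0(x_s)=\int_s^\infty f_0(x_r)\kappa''(r)dr$ and l'H\^opital's rule.

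The function $\kappa$ is analytic in $\alpha$, the singularity at $\alpha=1$ being removable. By Cauchy's estimates, each derivative of the exponent in $(\mu,\sigma,\alpha)$ is $O(|z|^C)$ for $s\ge1$, locally uniformly in the parameters. By \eqref{re} we may differentiate under the integral with $s$ fixed. At $\theta_0$ and $x=x_s$ the result is at most
\[
Ce^{-Bs^\alpha}\int_\R(s+|t|)^Ce^{-c\min(t^2s^{\alpha-2},|t|^\alpha)}dt\le Cs^{C+1}e^{-Bs^\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:h}]
Differentiating $\int f=1$ gives $\int h_1=0$.

\emph{Case (S).} The bound on $[x_0,\infty)$ follows from Lemma \ref{lem:smooth} and \eqref{levy}. Differentiate the L\'evy--Khintchine formula in $\beta$ and invert the Fourier transform. For a constant $c_1$ we get
\[
h_1(x)=c_1f_0'(x)+A\int_\R\big\{f_0(x+y)-f_0(x)-yf_0'(x)\one_{|y|\le1}\big\}\frac{\sign y}{|y|^{1+\alpha}}\,dy .
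\]
If $\alpha<1$ and $x\le x_-$, only the term $f_0(x+y)$ with $y>0$ survives, which gives the stated formula. If $\alpha\ge1$, Lemma \ref{lem:light} shows that $f_0$ and its derivatives decay faster than any power as $x\to-\infty$. Hence
\[
h_1(x)=A\int_{x+1}^\infty f_0(z)(z-x)^{-1-\alpha}dz+o(|x|^{-3}).
\]
The part $z<x/2$ is at most $AF_0(x/2)=o(|x|^{-3})$. The rest is asymptotic to $A|x|^{-1-\alpha}$ by dominated convergence.

\emph{Case (G).} Here $x_s=-2s$, and Lemma \ref{lem:light} gives $h_2(x)=O(|x|^C)f_0(x)$ as $x\to-\infty$. By reflection, this proves the bound for $h_1$ on $[x_0,\infty)$. The Fourier transform of $(h_1+h_2)/2$ is $t^2\log|t|\,e^{-t^2}$. The substitution $y\mapsto y/|t|$ shows that, for a constant $c_2$,
\[
t^2\log|t|=c_2t^2+\int_\R\big(\cos ty-1+\tfrac12t^2y^2\one_{|y|\le1}\big)|y|^{-3}dy .
\]
After inversion, the range $|y|\le1$ and the local terms involve only $f_0$ and its derivatives on $[x-1,x+1]$. Therefore, as above,
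\[
\frac{h_1(x)+h_2(x)}2=\int_{|y|>1}f_0(x+y)|y|^{-3}dy+o(|x|^{-3})\sim|x|^{-3}.
\]
Since $h_2$ is negligible as $x\to-\infty$, we conclude that $h_1(x)\sim2|x|^{-3}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BMX} H. Battey, P. McCullagh and D. Xiang, Non-standard boundary behaviour in two-component mixture models, arXiv:2407.20162.
\bibitem{B} Q. Berger, Notes on random walks in the Cauchy domain of attraction, \emph{Probab. Theory Related Fields} 175 (2019), 1--44.
\bibitem{C} H. Chernoff, On the distribution of the likelihood ratio, \emph{Ann. Math. Statist.} 25 (1954), 573--578.
\bibitem{D73} W. H. DuMouchel, On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution, \emph{Ann. Statist.} 1 (1973), 948--957.
\bibitem{D83} W. H. DuMouchel, Estimating the stable index $\alpha$ in order to measure tail thickness: a critique, \emph{Ann. Statist.} 11 (1983), 1019--1031.
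\bibitem{M05} M. Matsui, Fisher information matrix of general stable distributions close to the normal distribution, arXiv:math/0502559.
\bibitem{M19} M. Matsui, Asymptotics of maximum likelihood estimation for stable law with continuous parameterization, arXiv:1901.09303.
\bibitem{MS} M. Matsui and N. Sueishi, Trigonometrically approximated maximum likelihood estimation for stable law, arXiv:2209.08980.
\bibitem{NS} A. V. Nagaev and S. M. Shkol'nik, Some properties of symmetric stable distributions close to the normal distribution, \emph{Theory Probab. Appl.} 33 (1988), 139--144.
\bibitem{N} J. P. Nolan, Parameterizations and modes of stable distributions, \emph{Statist. Probab. Lett.} 38 (1998), 187--195.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{TMK} A. Takemura, M. Matsui and S. Kuriki, Skewness and kurtosis as locally best invariant tests of normality, arXiv:math/0608499.
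\bibitem{WS} W. H. Wong and X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} 23 (1995), 339--362.
\bibitem{Z} V. M. Zolotarev, \emph{One-dimensional Stable Distributions}, American Mathematical Society, 1986.
\end{thebibliography}
\end{document}
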